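\documentclass[twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined]{algorithm2e}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\allowdisplaybreaks

\title{A Short Proof of Logarithmic Regret for the\\Restless Hidden Markov Bandit with Linear Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the logarithmic regret bound of Yemini, Leshem and Somekh-Baruch for the restless hidden Markov bandit with linear rewards. Their algorithm is left unchanged. We show that while the confidence intervals hold, every suboptimal decision has a fixed chance of sampling a poorly known distribution in the same time step. Consequently, the proof neither counts the rounds of the algorithm nor divides them into blocks, and its only concentration bound is Hoeffding's inequality for independent variables. It also gives a stronger result: the constants are explicit, and the passage time of the Markov chain is added to the logarithmic term instead of multiplying it.
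\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
We study a decision maker that selects, at time $t$, an arm $b_t$ from a finite set $\cB$ and an action $\ba_t$ from a polytope $\cA$, and then observes only the reward
\begin{equation}
r_t=\langle \ba_t,\bth_t\rangle .
\end{equation}
The law of the hidden vector $\bth_t$ depends on the arm and on the state $s_t\in\cS$ of a hidden Markov chain, which the decisions do not influence. All the probabilities are unknown.

Yemini, Leshem and Somekh-Baruch \cite{YLS} introduced this model together with an optimistic algorithm. Their main theorem \cite[Theorem~1]{YLS} bounds its expected regret at time $T$ by
\begin{align}\label{eq:YLS}
O\bigg(&C|\cB||\cS|T_MT_Sr_{\max}\frac{\log(4T^{\alpha}C|\cB||\cS|)}{\Delta^2}\nonumber\\
&+C|\cB|^2|\cS|^2T_MT_Sr_{\max}\log_2\Big(\frac{T}{|\cS||\cB|}+1\Big)\bigg).
\end{align}
The parameters are defined in Section~\ref{sec:alg}. In particular, $T_M$ is the largest mean passage time of the chain, and $1/T_S$ is its smallest positive transition probability.

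\subsection{Discussion}
The proof in \cite{YLS}, the only proof of \eqref{eq:YLS} that we know, follows the analysis of UCRL by Auer and Ortner \cite{AO}. It first bounds the number of rounds, that is, of policy updates. It then cuts each suboptimal round into blocks, shows by Markov's inequality that a block supplies a needed sample with probability at least $1/2$, and applies the Azuma--Hoeffding inequality to the blocks. This is done once for the transition matrix and once for the laws of $\bth_t$. The block length produces the factor $T_M$ in \eqref{eq:YLS}, and the incomplete blocks produce the second term.

Our argument is closer to the analysis of UCB1 \cite{ACF}, which attributes each mistake to a failed confidence interval or to a shortage of samples. Krishnamurthy \cite{Kri} gives a compact version of that analysis for bandits without contexts. The nearest variant concerns probabilistically triggered arms, for which Chen \emph{et al.} \cite{CWYW} obtain logarithmic regret with an inverse triggering probability in the role of $T_S$. Replacing a triggering probability by the indicator of triggering, as we do in \eqref{eq:count}, is a device used by Liu \emph{et al.} \cite{Liu}. These works treat algorithms that update at every step. The algorithm of \cite{YLS} updates rarely, and is not optimistic about the transition matrix.

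We also borrow from reinforcement learning. The alternative between acting well and collecting new information, proved through an auxiliary model that is partly the true one, goes back to Kearns and Singh \cite{KS} and to Brafman and Tennenholtz \cite{BT}. Comparing a current confidence width with its value at the last update is standard for algorithms that switch rarely \cite{JOA,APS}. From \cite{YLS} itself we keep the state recovery argument, the division of the regret into four causes, and the idea of waiting for a favorable initial state. We prove each of these steps below.

Other algorithms have been analyzed for bandits driven by an exogenous chain, with hidden states in \cite{ZXCG,LS26} and with restless arms in \cite{GYC}. For linear bandits with Markovian contexts, Buyukkalayci \emph{et al.} \cite{BHF} show that mixing contributes only an additive term to an expected regret of order $\sqrt T$.

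\textit{Contributions:} We replace the round counting and both block arguments by a deterministic lemma (Lemma~\ref{lem:local}) and a one-step count. The lemma shows that a decision is optimal as soon as the distributions that it can sample \emph{immediately} are well estimated. Thus, the analysis never waits for the chain to reach a poorly known state. The stopping rule enters through the single inequality \eqref{eq:stop}. For fixed tuning parameters, the resulting bound is
\[
O\bigg(|\cB||\cS|T_Sr_{\max}\frac{\log(4T^{\alpha}C|\cB||\cS|)}{\Delta^2}+T_Mr_{\max}+1\bigg).
\]

\section{Model Formulation}
The action set $\cA\subset\mathbb{R}^N$ is a compact convex polytope of dimension $N$, with vertex set $\boldsymbol V$. The Markov chain $(s_t)_{t\ge0}$ on the finite set $\cS$ is irreducible and aperiodic. It has stationary distribution $\mu$ and an arbitrary initial law, and $p_s$ denotes row $s$ of its transition matrix. To each $(b,s)\in\cB\times\cS$ belong a known finite set $\bTh_{b,s}\subset\mathbb{R}^N$ and a distribution $p_{b,s}$ on it. For a fixed arm $b$, the sets $\bTh_{b,s}$ are pairwise disjoint. We write $\bTh=\bigcup_{b,s}\bTh_{b,s}$.

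Let $\cH_t$ consist of everything that occurs before time $t$, together with the choice $(b_t,\ba_t)$. Given $\cH_t$, $t\geq1$, the system draws $s_t$ from $p_{s_{t-1}}$ and then $\bth_t$ from $p_{b_t,s_t}$. We treat both kinds of distributions together by indexing them with
\[
\cI=\cS\cup(\cB\times\cS),
\]
and say that the indices $s_{t-1}$ and $(b_t,s_t)$ are \emph{sampled} at time~$t$.

\begin{definition}[Models and Optimal Pairs]
A model is a family $q=(q_i)_{i\in\cI}$, where $q_i$ is a distribution on the same set as $p_i$. Its mean reward after state $s$ is
\[
g_q(s,b,\ba)=\sum_{s'\in\cS}q_s(s')\sum_{\bth\in\bTh_{b,s'}}q_{b,s'}(\bth)\langle\ba,\bth\rangle .
\]
A pair $(b,\ba)$ is $q$-optimal at $s$ if it maximizes $g_q(s,\cdot,\cdot)$ over $\cB\times\cA$.
\end{definition}

\begin{definition}[Regret]
Let $g^*(s)=\max_{b,\ba}g_p(s,b,\ba)$. The best average reward of a policy that knows $p$ and the previous state is $\rho^*=\sum_s\mu(s)g^*(s)$, and the regret is\footnote{As in the pseudo-code of \cite{YLS}, there is an initial play at $t=0$ that enters neither the estimates nor this sum. Charging it as well adds at most the constant $r_{\max}$ of Section~\ref{sec:main}.}
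\[
R(T)=T\rho^*-\sum_{t=1}^T r_t .
\]
\end{definition}

\textit{Notation:} We write $\|q-p\|=\max_i\|q_i-p_i\|_\infty$ and $\zeta(x)=\sum_{m\ge1}m^{-x}$. The Euclidean ball of radius $r$ around $\boldsymbol c$ is $B(\boldsymbol c,r)$, and $\log$ is the natural logarithm.

\section{The Upper Confidence Bound Algorithm\\and Its Regret}\label{sec:alg}
This section defines the parameter $\Delta$, restates the algorithm of \cite{YLS} in our notation, and states the theorem.

\subsection{The Margin of the Optimal Policy}
\begin{definition}[Margin]\label{def:margin}
A number $\Delta\in(0,1]$ is a margin if, for every model $q$ with $\|q-p\|<\Delta$ and every state $s$, each pair that is $q$-optimal at $s$ is also $p$-optimal at $s$.
\end{definition}

By linearity, $(b,\ba)$ is $q$-optimal exactly when $\ba$ is a convex combination of vertices $\boldsymbol v$ for which $(b,\boldsymbol v)$ is $q$-optimal. It therefore suffices to check the definition on the finite set $\cB\times\boldsymbol V$, and a margin exists by the continuity of $g_q$ in $q$.

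The $\Delta$ in \eqref{eq:YLS} is the largest radius around $p$ within which the sets of optimal pairs in $\cB\times\boldsymbol V$ do not change. Hence it is a margin, apart from the trivial case in which it exceeds $1$.\footnote{All models lie within distance $1$ of $p$, so in that case every plan of the algorithm is optimal. Then \eqref{eq:dec}, \eqref{eq:rec} and \eqref{eq:init} bound the expected regret by $T_Mr_{\max}+O(1)$, which is within \eqref{eq:YLS}.}

\subsection{Estimation, Planning and State Recovery}
Let $n_i(t)$ be the number of times in $\{1,\dots,t-1\}$ at which index $i$ is sampled, and let $\hat p_i(t)$ be the empirical distribution of these samples. Note that $\sum_{s\in\cS}n_s(t)=t-1$ for $t\ge1$. The confidence widths are
\begin{equation}\label{eq:width}
w_i(t)=\min\Bigg\{1,\sqrt{\frac{\log(4K_i(t-1)^\alpha)}{2n_i(t)}}\Bigg\},
\end{equation}
where $K_s=|\cS|^2$ and $K_{b,s}=|\bTh_{b,s}||\cB||\cS|$. If $n_i(t)=0$, then $w_i(t)=1$ and $\hat p_i(t)$ is uniform.

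For a time $\tau$ and a state $s$, let $\cM_\tau(s)$ be the set of models $q$ that satisfy
\[
q_s=\hat p_s(\tau),\qquad \|q_i-\hat p_i(\tau)\|_\infty\le w_i(\tau)\quad\forall i\in\cB\times\cS .
\]
The \emph{plan} for $s$ at time $\tau$ is the pair $(b,\ba)$ in any solution of
\begin{equation}\label{eq:plan}
\max\big\{g_q(s,b,\ba):\ b\in\cB,\ \ba\in\cA,\ q\in\cM_\tau(s)\big\}.
\end{equation}
Algorithm~\ref{alg} follows its plans until some width is halved. It perturbs the planned action within the radius
\[
\epsilon_t=\frac{\epsilon}{10\,t^{\alpha_\epsilon}\max_{\bth\in\bTh}\|\bth\|_1},\qquad \epsilon_0=\infty .
\]

\begin{algorithm}[t]
\caption{The algorithm of \cite{YLS}}\label{alg}
\KwData{$\alpha>3$, $\epsilon>0$, $\alpha_\epsilon>1$}
$t\leftarrow0$; pick any $s_{-1}\in\cS$\;
\For{each round}{
$\tau\leftarrow t$; compute the plan \eqref{eq:plan} for every state\;
\While{$w_i(t)>w_i(\tau)/2$ for all $i\in\cI$}{
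let $(b_t,\bar\ba_t)$ be the plan for $s_{t-1}$\;
draw $\ba_t$ uniformly from $B(\bar\ba_t,\epsilon_t)\cap\cA$\;
play $(b_t,\ba_t)$, and recover $\bth_t,s_t$ from $r_t$\;
$t\leftarrow t+1$\;
}}
\end{algorithm}

The recovery step is almost surely exact. Indeed, $B(\bar\ba_t,\epsilon_t)\cap\cA$ has positive volume, so $\ba_t$ almost surely avoids the finitely many hyperplanes $\langle\ba,\bth-\bth'\rangle=0$ with $\bth\ne\bth'$ in $\bTh$. Then $r_t$ determines $\bth_t$, and $s_t$ is the only state with $\bth_t\in\bTh_{b_t,s_t}$. From here on we ignore events of probability zero.

Let $F_\tau$ be the event that a confidence interval fails at time $\tau$, that is, $\|\hat p_i(\tau)-p_i\|_\infty>w_i(\tau)$ for some $i\in\cI$.

\begin{lemma}\label{lem:conf}
For every $\tau\ge2$, $\Pr(F_\tau)\le(\tau-1)^{1-\alpha}$.
\end{lemma}
\begin{proof}
Draw in advance, independently for each $i$, an i.i.d.\ sequence with law $p_i$, and read its next entry whenever $i$ is sampled. This leaves the law of the process unchanged (cf.\ \cite[Sec.~4.6]{LS}). An interval of width $1$ cannot fail. So on $F_\tau$, for some $i$ and some $1\le m\le\tau-1$, the frequency of some symbol among the first $m$ entries of sequence $i$ differs from its probability by more than $x=\sqrt{\log(4K_i(\tau-1)^\alpha)/(2m)}$. By Hoeffding's inequality \cite{Hoe}, each such event has probability at most $2e^{-2mx^2}=(\tau-1)^{-\alpha}/(2K_i)$. The numbers $1/(2K_i)$ add up to $1$ over all indices and their symbols, and $m$ takes $\tau-1$ values.
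\end{proof}

\subsection{Main Theorem - An Explicit Regret Bound}\label{sec:main}
Let $T_M$ be the maximum over $s,s'\in\cS$ of the expected first time $t\ge1$ with $s_t=s'$, given $s_0=s$. Let $1/T_S$ be the smallest positive transition probability, and let $r_{\max}$ be the difference between the largest and smallest values of $\langle\ba,\bth\rangle$ on $\cA\times\bTh$. Finally, put
\[
C=\max_{b,s}|\bTh_{b,s}|,\qquad L=\log\big(4T^\alpha C|\cB||\cS|^2\big).
\]

\begin{theorem}\label{thm}
For every margin $\Delta$ and every $T\ge1$, Algorithm~\ref{alg} satisfies
\begin{align}\label{eq:main}
E[R(T)]\le{}& r_{\max}\bigg(\frac{18|\cB||\cS|T_S}{\Delta^2}+6\zeta(\alpha-2)|\cS|\bigg)L\nonumber\\
&+r_{\max}T_M+\frac{\epsilon\,\zeta(\alpha_\epsilon)}{10}.
\end{align}
\end{theorem}

This implies \eqref{eq:YLS}. The numbers $C$, $T_M$, $T_S$ and $1/\Delta$ are at least $1$, and $1\le L\le2\log(4T^\alpha C|\cB||\cS|)$. Hence the terms of \eqref{eq:main} that contain $r_{\max}$ are together at most $38+12\zeta(\alpha-2)$ times the first term of \eqref{eq:YLS}. The last term depends only on the tuning parameters, which are treated as constants, as in \cite{YLS}.

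\section{Proof of Theorem \ref{thm}}
Call time $t$ a \emph{mistake} if the plan $(b_t,\bar\ba_t)$ is not $p$-optimal at $s_{t-1}$. We have $E[r_t\mid\cH_t]=g_p(s_{t-1},b_t,\ba_t)$, and any two values of $g_p$ differ by at most $r_{\max}$. Therefore,
\begin{align}\label{eq:dec}
E[R(T)]\le{}&\sum_{t=1}^T E\big[g_p(s_{t-1},b_t,\bar\ba_t)-g_p(s_{t-1},b_t,\ba_t)\big]\nonumber\\
&+r_{\max}\sum_{t=1}^T\Pr(t\text{ is a mistake})\nonumber\\
&+T\rho^*-\sum_{t=0}^{T-1}E[g^*(s_t)].
\end{align}
We bound in turn:
\begin{itemize}
\item the first line, which is the price of state recovery;
\item the mistakes in rounds that start with valid intervals;
\item the mistakes in rounds that start with a failed interval;
\item the last line, which is the effect of the initial state.
\end{itemize}

Both kinds of mistakes are counted with the same inequality. Let $t\le T$ lie in a round that starts at time $\tau$. Then $w_i(\tau)<2w_i(t)$ by the stopping rule, and $n_i(t)w_i(t)^2\le L/2$ by \eqref{eq:width}. Thus,
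\begin{equation}\label{eq:stop}
n_i(t)\le\frac{2L}{w_i(\tau)^2}\qquad\text{for all }i\in\cI .
\end{equation}

\subsection{Regret Caused by the Perturbation of the Actions}
For every $\bth\in\bTh$ we have $|\langle\bar\ba_t-\ba_t,\bth\rangle|\le\epsilon_t\|\bth\|_1\le\epsilon t^{-\alpha_\epsilon}/10$. The first line of \eqref{eq:dec} is therefore at most
\begin{equation}\label{eq:rec}
\epsilon\,\zeta(\alpha_\epsilon)/10 .
\end{equation}

\subsection{Regret Caused by a Shortage of Samples}
When arm $b$ is played after state $s$, the indices that can be sampled are
\[
\cI(s,b)=\{s\}\cup\{(b,s'):p_s(s')>0\},
\]
and each of them is sampled with probability at least $1/T_S$. The next lemma shows that only these indices need narrow intervals.

\begin{lemma}\label{lem:local}
Suppose that $F_\tau$ does not occur, and let $(b,\ba)$ be the plan for $s$ at time $\tau$. If $w_i(\tau)<\Delta/2$ for all $i\in\cI(s,b)$, then $(b,\ba)$ is $p$-optimal at $s$.
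\end{lemma}
\begin{proof}
Let $\tilde q$ be the model that attains \eqref{eq:plan} together with $(b,\ba)$, and define a model $q$ by
\[
q_i=\begin{cases}\tilde q_i,& i\in\cI(s,b),\\ p_i,&\text{otherwise.}\end{cases}
\]
For $i\in\cI(s,b)$, both $q_i$ and $p_i$ lie within $w_i(\tau)<\Delta/2$ of $\hat p_i(\tau)$. So $\|q-p\|<\Delta$, and by Definition~\ref{def:margin} it suffices to show that $(b,\ba)$ is $q$-optimal at $s$. For every pair $(b',\ba')$,
\[
g_q(s,b',\ba')\stackrel{(a)}{\le} g_{\tilde q}(s,b,\ba)\stackrel{(b)}{=}g_q(s,b,\ba).
\]
Here (a) holds because no interval fails, so that $q\in\cM_\tau(s)$ competes in \eqref{eq:plan}. For (b), $w_s(\tau)<1$ implies $n_s(\tau)>0$. The row $q_s=\tilde q_s=\hat p_s(\tau)$ is then supported on observed transitions, which have $p_s(s')>0$. Hence both sides of (b) involve only indices in $\cI(s,b)$, where $q$ and $\tilde q$ agree.
\end{proof}

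Put $M=8L/\Delta^2$, and let $t\le T$ be a mistake in a round that starts at a time $\tau$ at which no interval fails. Lemma~\ref{lem:local} gives an index $i\in\cI(s_{t-1},b_t)$ with $w_i(\tau)\ge\Delta/2$. By \eqref{eq:stop}, the event
\[
U_t=\{n_i(t)\le M\text{ for some }i\in\cI(s_{t-1},b_t)\}
\]
then occurs. Let $Z_t$ be the number of indices $i$ that are sampled at time $t$ and have $n_i(t)\le M$. The event $U_t$ is determined by $\cH_t$, and on it $E[Z_t\mid\cH_t]\ge1/T_S$. Each sample increases its counter, so each index contributes at most $M+1$ to $\sum_tZ_t$. The expected number of these mistakes is thus at most
\begin{align}\label{eq:count}
\sum_{t=1}^T\Pr(U_t)&\le T_S\,E\sum_{t=1}^TZ_t\le T_S|\cI|(M+1)\nonumber\\
&\le\frac{18|\cB||\cS|T_SL}{\Delta^2},
\end{align}
since $|\cI|\le2|\cB||\cS|$ and $M+1\le9L/\Delta^2$.

\subsection{Regret Caused by Failed Confidence Intervals}
All widths equal $1$ at times $0$ and $1$. So the first round starts with valid intervals, and every other round starts at some $\tau\ge2$. By \eqref{eq:width}, $w_s(\tau)^{-2}\le1+2n_s(\tau)$. Summing \eqref{eq:stop} over $s\in\cS$, we find that every $t\le T$ in such a round satisfies
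\[
t-1\le2L\big(|\cS|+2(\tau-1)\big)\le6|\cS|L(\tau-1).
\]
The round therefore contains at most $6|\cS|L(\tau-1)$ times $t\le T$. By Lemma~\ref{lem:conf}, the expected number of times $t\le T$ in rounds that start with a failed interval is at most
\begin{equation}\label{eq:fail}
\sum_{\tau\ge2}6|\cS|L(\tau-1)\Pr(F_\tau)\le6\zeta(\alpha-2)|\cS|L .
\end{equation}

\subsection{Regret Caused by the Initial State}\label{sec:init}
Let $G_j=\sum_{t=j}^{j+T-1}g^*(s_t)$. If $s_0$ has law $\mu$, then $G_0$ has mean $T\rho^*$. Hence some state $z$ with $\mu(z)>0$ satisfies $E[G_0\mid s_0=z]\ge T\rho^*$. Now let $s_0$ have any law, and let $\sigma\geq0$ be the time of the first visit to $z$. Since $G_{j+1}-G_j=g^*(s_{j+T})-g^*(s_j)\le r_{\max}$, we have $G_\sigma\le G_0+r_{\max}\sigma$. The strong Markov property and $E[\sigma]\le T_M$ give
\begin{equation}\label{eq:init}
T\rho^*\le E[G_\sigma]\le E[G_0]+r_{\max}T_M ,
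\end{equation}
so the last line of \eqref{eq:dec} is at most $r_{\max}T_M$.

Substituting \eqref{eq:rec}, \eqref{eq:count}, \eqref{eq:fail} and \eqref{eq:init} into \eqref{eq:dec} proves Theorem~\ref{thm}.\hfill$\square$

\section{Extensions and Further Discussion}
\subsection{Ties Between Optimal Pairs}
When two arms are optimal at the same state, an arbitrarily small change of the model may break the tie. The radius used in \eqref{eq:YLS} is then zero. Definition~\ref{def:margin} only forbids new optimal pairs, so a positive margin still exists and Theorem~\ref{thm} still gives logarithmic regret.

\subsection{Markov Chains with Transient States}
The analysis in \cite{YLS} excludes chains with transient states, for which $T_M$ is infinite. Our proof never uses aperiodicity, and it uses irreducibility only in Section~\ref{sec:init}, to reach a state $z$ with $\mu(z)>0$. Theorem~\ref{thm} therefore holds for every finite chain with a single recurrent class, if the target state $s'$ in the definition of $T_M$ is restricted to that class.

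\section{Conclusion}
We proved the regret bound of \cite{YLS} for the original algorithm by charging each mistake to a failed confidence interval or to a sample that may arrive in the same time step. This removes the round counting and the block arguments from the proof. It also removes the second term of \eqref{eq:YLS} and the factor $CT_M$ from its first term, and leaves the passage time only in the additive term $r_{\max}T_M$.

\end{document}
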